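\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\G}{\mathbb G}
\newcommand{\T}{\mathcal T}
\newcommand{\hn}{\widehat\nabla}
\newcommand{\tn}{\widetilde\nabla}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Classical Verification Theorem and Optimal Feedbacks for Degenerate Forward-Backward Systems Controlled along the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study forward-backward systems with smooth data, bounded state coefficients and a compact control set, the control entering the drift, the diffusion and the generator. The noise acts through vector fields which need not commute, have constant rank, or satisfy H\"ormander's condition. We assume that the control modulates this noise through a uniformly invertible matrix, and changes the drift only along the fields and their first brackets. Under these assumptions we prove a theorem of Evans--Krylov type: the value function has H\"older continuous second derivatives along the fields and solves the H-J-B equation at every point. The classical verification criterion is therefore necessary and sufficient from every initial state. If the control set is convex and the Hamiltonian is uniformly convex in the control, the optimal feedback is Lipschitz in the state and generates the unique optimal control. If this feedback also stays away from the boundary of the control set, the value function is $C^\infty$.
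\end{abstract}

\section{Introduction}

The backward stochastic differential equations (BSDEs) of Pardoux and Peng \cite{PP} lead to control problems with recursive costs, whose value functions are viscosity solutions of Hamilton--Jacobi--Bellman (H-J-B) equations \cite{Peng,WY}. When the value function is smooth, minimizing the Hamiltonian gives both a test of optimality and a feedback. For degenerate diffusions, Zhou, Yong and Li \cite{ZYL}, Gozzi, \'Swi\c ech and Zhou \cite{GSZ} and, in the forward-backward case, Zhang \cite{Zhang} replaced the derivatives by super-differentials.

Zhang's theorem gives a sufficient condition for semiconcave solutions. Its application to feedbacks presupposes that suitable super-differentials exist and that the closed loop can be solved. This raises a question: when does semiconcavity, together with the equation, already produce at \emph{every} point the derivatives which the classical method needs? We show that it does whenever the control acts along the noise, in the sense of (H2) below.

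We write $*$ for transposition, $A:M=\sum A_{ij}M_{ij}$, $D$ for the gradient in the state variable, and $\zeta=(t,x)$. Let $W$ be an $n$-dimensional Brownian motion and let $U\subset\R^m$ be compact. The set $\mathcal U_{ad}(s,T)$ consists of the $U$-valued processes predictable for the augmented filtration of $W-W_s$. For $u\in\mathcal U_{ad}(s,T)$ and $x\in\R^d$ consider
\begin{equation}
\left\{\begin{array}{ll}
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,& X_s=x,\\
dY_t=-f(t,X_t,Y_t,Z_t,u_t)\,dt+Z_t\cdot dW_t,& Y_T=\Phi(X_T).
\end{array}\right.\tag{1.1}
\end{equation}
The cost is $J(s,x;u)=Y_s$, and the value function is $V(s,x)=\inf_uJ(s,x;u)$.

Let $\Sigma_0,\dots,\Sigma_n$ be $\R^d$-valued functions of $(t,x)$, and let $\Sigma$ be the matrix with columns $\Sigma_1,\dots,\Sigma_n$. Put
\[
\nabla_0=\partial_t+\Sigma_0\cdot D,\qquad \nabla_i=\Sigma_i\cdot D\quad(1\le i\le n),
\]
and $\nabla v=(\nabla_iv)_{i\ge1}$, $\nabla^2v=(\nabla_i\nabla_jv)_{i,j\ge1}$. The last matrix need not be symmetric. We make the following assumptions.

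\begin{enumerate}
\item[(H1)] The fields $\Sigma_i$, the function $\Phi$, and functions $\beta(t,x,u)\in\R^n$ and $A(t,x,u),\gamma(t,x,u)\in\R^{n\times n}$ are smooth and bounded, with bounded derivatives of all orders. The function $f$ is smooth, its derivatives of positive order are bounded, and $f(t,x,0,0,u)$ is bounded. Here $t$ ranges over $\R$, and $u$ over a neighborhood of $U$.
\item[(H2)] We have $A+A^*=\gamma\gamma^*\ge2\lambda I$ for some $\lambda>0$, and
\begin{equation}
\sigma=\Sigma\gamma,\qquad b=\Sigma_0+\Sigma\beta+\sum_{i,j\ge1}A_{ij}\nabla_i\Sigma_j.\tag{1.2}
\end{equation}
\end{enumerate}

Thus $(t,X_t)$ has generator $\nabla_0+A:\nabla^2+\beta\cdot\nabla$. In (1.2), the symmetric part of $A$ gives the Stratonovich correction, and the antisymmetric part gives a controlled drift along the brackets $[\nabla_i,\nabla_j]$. No rank condition is imposed on $\Sigma$. One example is the unicycle, with $\Sigma_1=(\cos x_3,\sin x_3,0)$ and $\Sigma_2=(0,0,1)$. There the noise has rank two in $\R^3$, and (1.2) puts no restriction on the direction of $b$.

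The H-J-B equation reads
\begin{equation}
\nabla_0V+H_0(\zeta,V,\nabla V,\nabla^2V)=0,\qquad V(T,\cdot)=\Phi,\tag{1.3}
\end{equation}
where $H_0=\min_{u\in U}H$ and
\[
H(\zeta,y,p,M,u)=A(\zeta,u):M+\beta(\zeta,u)\cdot p+f(\zeta,y,\gamma^*(\zeta,u)p,u).
\]
We abbreviate $H[v](\zeta,u)=H(\zeta,v,\nabla v,\nabla^2v,u)$, and similarly $H_0[v]$. In the nondegenerate case the classical method rests on the following result of Evans \cite{Evans} and Krylov \cite{K82}; see \cite{Wang} for viscosity solutions.

\begin{theorem}\label{EK}
Let $F$ be concave and uniformly elliptic on symmetric matrices. Let $v$ be a bounded continuous viscosity solution of $\partial_\tau v+F(D^2v)=0$ in $(0,4R^2)\times B_{2R}$. Then $v\in C^{1,2}$, and the parabolic $\alpha_0$-H\"older seminorms of $\partial_\tau v$ and $D^2v$ on $(0,R^2)\times B_R$ are at most
\[
CR^{-2-\alpha_0}\big(\sup|v|+R^2|F(0)|\big).
\]
The constants $C$ and $\alpha_0>0$ depend only on the dimension and the ellipticity constants.
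\end{theorem}

Our main result, Theorem \ref{main}, is a counterpart for (1.3). Under (H1) and (H2), the derivatives $\nabla_0V$, $\nabla V$ and $\nabla^2V$ exist everywhere and are H\"older continuous. The classical verification criterion follows (Theorem \ref{ver}). Under the further convexity assumption (H3), we obtain a Lipschitz optimal feedback and a unique optimal control from every initial state (Theorem \ref{fb}).

Semiconcavity, and bounds on second derivatives in the directions of the noise, go back to Krylov \cite{K80}; see \cite{BHL} for semiconcavity with recursive costs. Such bounds do not give continuity of these derivatives. Feedback synthesis is known for uniformly elliptic equations \cite{K80,dF}, for uncontrolled noise with a controlled drift in its range \cite{FT}, and for linear-convex problems \cite{LY}. Classical solutions of an equation with an additional noise-free variable appear in \cite{RA}.

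For noncommuting fields, the proof of Theorem \ref{EK} lacks its main ingredient, the Krylov--Safonov estimate. The versions known to us for measurable coefficients need a Cordes--Landis restriction on the ellipticity ratio, even on the Heisenberg group \cite{AGT}. Nor can the brackets be treated as a perturbation, since they scale like second derivatives. In this respect the problem resembles the critical fractional equation of \cite{Sil}.

Semiconcavity supplies the missing ingredient. Blow-ups of $V$ live on a nilpotent group of step two, and they are \emph{concave} in the bracket variables. Concavity turns a bound on one difference quotient into a bound on derivatives over an open set. A barrier then replaces the Krylov--Safonov measure estimate and yields a Liouville theorem. We borrow approximation by polynomials from \cite{Caf}, the blow-up scheme from \cite{Simon}, nilpotent approximation from \cite{RS} in the explicit form of \cite{Davie}, and the idea of the barrier from \cite{Bony}.

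Section 2 collects preliminary estimates. Section 3 proves the regularity and verification theorems. Section 4 constructs the optimal feedback.

\section{Viscosity Solutions, Taylor Maps, and Mollifiers}

We work on a strip $[s_0,T]\times\R^d$, with $s_0\le0$ arbitrary. Constants may depend on the data and on $s_0$. After decreasing $\lambda$, all values of $A$ lie in the compact set
\[
\mathcal A=\{A:\ |A|\le1/\lambda,\ A\xi\cdot\xi\ge\lambda|\xi|^2\text{ for all }\xi\}.
\]

\begin{definition}
For continuous $v$, $\nabla_iv$ denotes the derivative along the integral curves of $\nabla_i$, when it exists. For $q>0$ and $j=\lceil q\rceil-1$, we write $v\in\Lambda^q$ if $v(t,\cdot)$ is bounded in $C_b^{j,q-j}(\R^d)$ uniformly in $t$.
\end{definition}

A continuous derivative along a field is also the distributional derivative. We use two results of \cite{Peng,WY}. First, $V$ is a viscosity solution of (1.3): for $\varphi\in C^{1,2}$, the quantity $\nabla_0\varphi+H_0(\zeta,V,\nabla\varphi,\nabla^2\varphi)$ is nonnegative at local maxima of $V-\varphi$ and nonpositive at local minima. Second, the dynamic programming principle holds:
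\[
V(s,x)=\inf_uG^u_{s,s'}[V(s',X_{s'})].
\]
Here $G^u_{s,s'}[\Theta]$ is the value at time $s$ of the BSDE in (1.1) with terminal value $\Theta$ at time $s'$.

Suppose that $\varphi,\nabla_0\varphi,\nabla\varphi,\nabla^2\varphi$ are bounded and that It\^o's formula holds for $\varphi(t,X_t)$. Linearizing the BSDE for $Y_t-\varphi(t,X_t)$ gives
\begin{equation}
\begin{split}
G^u_{s,s'}[\Theta]-\varphi(s,x)={}&\E\,\Gamma_{s'}\big(\Theta-\varphi(s',X_{s'})\big)\\
&+\E\int_s^{s'}\Gamma_t\,(\nabla_0\varphi+H[\varphi])(t,X_t,u_t)\,dt.
\end{split}\tag{2.1}
\end{equation}
Here $\Gamma_s=1$ and $d\Gamma=\Gamma(k\,dt+k'\cdot dW)$, with $k,k'$ bounded by the Lipschitz constant of $f$. Hence $\Gamma>0$, the moments of $\Gamma^{\pm1}$ are bounded uniformly in $u$, and $\|\Gamma_t-1\|_{L^2}\le C\sqrt{t-s}$.

\begin{lemma}\label{basic}
Assume (H1) and (H2), and put $\Phi_1=(\nabla_0\Phi+H_0[\Phi])(T,\cdot)$.

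(a) $|V(t,x)-\Phi(x)-(T-t)\Phi_1(x)|\le C(T-t)^{3/2}$.

(b) $V$ is bounded and Lipschitz in $(t,x)$, and $V(t,\cdot)-C|\cdot|^2$ is concave. Moreover, for every control,
\begin{equation}
|J(t,x+h;u)+J(t,x-h;u)-2J(t,x;u)|\le C|h|^2.\tag{2.2}
\end{equation}

(c) For each $\zeta$ there is $p\in\R^n$, $|p|\le C$, such that
\[
|V(t,x+\Sigma(\zeta)\xi)-V(\zeta)-p\cdot\xi|\le Cr^2
\quad\text{if }|\xi|\le r\le\min(1,\sqrt{T-t}).
\]
\end{lemma}

\begin{proof}
(a) Use (2.1) with $\varphi=\Phi$. Replacing $\Gamma$ by $1$ and freezing the space-time argument at $(T,x)$ costs $C(T-t)^{3/2}$. Then minimize over $u$.

(b) Fix $u$. By the standard estimates for SDEs and BSDEs \cite{EPQ}, first differences of $(X,Y,Z)$ in the initial state are $O(|h|)$ in $L^4(\Omega)$. Here we use the supremum norm in time for $X,Y$ and the $L^2$ norm for $Z$. By Taylor's formula, second differences solve linear equations whose sources are quadratic in the first differences. They are therefore $O(|h|^2)$ in $L^2(\Omega)$. This gives (2.2) and the assertions about $x$. Boundedness follows from (2.1) with $\varphi=0$.

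The function $V(t,\cdot)$ is the value of the problem on $[t,T-\delta]$ with terminal cost $V(T-\delta,\cdot)=\Phi+O(\delta)$. The function $V(t+\delta,\cdot)$ is the value on the same interval with terminal cost $\Phi$ and coefficients shifted by $\delta$ in time. The same stability estimates show that they differ by $O(\delta)$.

(c) Take a constant control $u$ on $[t,t+r^2]$ and write $\gamma=\gamma(\zeta,u)$. Then
\[
X_{t+r^2}=x+\Sigma(\zeta)\gamma(W_{t+r^2}-W_t)+O(r^2)\quad\text{in }L^2.
\]
Dynamic programming, (b), and (2.1) with the constant $\varphi=V(\zeta)$ give
\[
V(\zeta)\le\E V(t,x+\Sigma(\zeta)\gamma W_{r^2})+Cr^2.
\]
Let $p=\Sigma^*(\zeta)p_0$, where $p_0$ is a supergradient of $V(t,\cdot)$ at $x$. The function
\[
\psi(\xi)=V(\zeta)+p\cdot\xi-V(t,x+\Sigma(\zeta)\xi)+C|\xi|^2
\]
is convex and nonnegative, and $\E\psi(\gamma W_{r^2})\le Cr^2$. The density of $\gamma W_{r^2}$ is at least $cr^{-n}$ on $B_{2r}$. For $|\xi|\le r$, the value $\psi(\xi)$ is at most the mean of $\psi$ over $B_r(\xi)$, hence at most $Cr^2$.
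\end{proof}

We next introduce the model space. Let $\G$ be the set of $g=(\tau,\xi,\eta)$, where $\tau\in\R$, $\xi\in\R^n$ and $\eta$ is an antisymmetric $n\times n$ matrix. With $\xi\wedge\xi'=\frac12(\xi\otimes\xi'-\xi'\otimes\xi)$, it is a group under
\[
gg'=(\tau+\tau',\ \xi+\xi',\ \eta+\eta'+\xi\wedge\xi').
\]
Put $\delta_rg=(r^2\tau,r\xi,r^2\eta)$ and $\|g\|=\max(|\tau|^{1/2},|\xi|,|\eta|^{1/2})$. Let $\G_+=\{\tau\ge0\}$ and $Q_r=\G_+\cap\{\|g\|\le r\}$. The fields
\[
\hn_0=\partial_\tau,\qquad\hn_i=\partial_{\xi_i}+(\xi\wedge e_i):D_\eta
\]
are left invariant. Let $\mathcal P$ be the space of polynomials
\begin{equation}
P(g)=c+p\cdot\xi+c_0\tau+M:(\tfrac12\xi\otimes\xi+\eta).\tag{2.3}
\end{equation}
It is invariant under dilations and left translations, and $\hn_0P=c_0$, $\hn^2P=M$. We assign degree $0$ to $c$, degree $1$ to $p$, and degree $2$ to $c_0$ and $M$. By scaling,
\begin{equation}
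|\text{coefficient of degree }j|\le Cr^{-j}\sup_{Q_r}|P|.\tag{2.4}
\end{equation}

The \emph{Taylor map} at $\zeta$ is
\[
\T_\zeta(g)=\Big(t+\tau,\ x+\tau\Sigma_0+\Sigma\xi+\sum_{i,j\ge1}(\tfrac12\xi_i\xi_j+\eta_{ij})\nabla_i\Sigma_j\Big),
\]
with all fields evaluated at $\zeta$. It is affine in $\eta$. For smooth $\varphi$, the function $\varphi\circ\T_\zeta$ agrees up to $O(\|g\|^3)$ with the polynomial (2.3) whose coefficients are $(\varphi,\nabla\varphi,\nabla_0\varphi,\nabla^2\varphi)(\zeta)$. Since $\Sigma_j(\T_\zeta(g))=\Sigma_j+\sum_i\xi_i\nabla_i\Sigma_j+O(\|g\|^2)$, we also have
\begin{equation}
|\T_{\T_\zeta(g)}(h)-\T_\zeta(gh)|\le Cr^3\qquad(\|g\|,\|h\|\le r\le1).\tag{2.5}
\end{equation}
Write $d_r(v)=\min_{P\in\mathcal P}\sup_{Q_r}|v-P|$.

\begin{lemma}\label{tel}
Let $0\le\rho_0\le1\le R$. Suppose that $|v|\le K$ on $Q_1$ and that $d_\rho(v)\le K\rho^2$ for $\rho_0\le\rho\le R$. Then
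\[
|v|\le CKR^2\log(2R)\ \text{ on }Q_R,\qquad
|v(g)-v(0)|\le CK(\|g\|+\rho_0)\ \text{ on }Q_1.
\]
\end{lemma}

\begin{proof}
Let $P_\rho$ be a best polynomial on $Q_\rho$. By (2.4), the coefficients of degree $j$ change by at most $CK\rho^{2-j}$ when $\rho$ changes by a factor of at most two. Summing from $1$ to $R$ gives the first bound. For $\rho\le1$, summing downwards bounds the coefficients of degrees one and two by $CK$ and $CK\log(2/\rho)$. Take $\rho=\max(\|g\|,\rho_0)$ to get the second bound.
\end{proof}

Fix an integer $k\ge2$ and a kernel in $C_c^\infty(B_1)$ with integral one and vanishing moments of orders $1,\dots,k$. Let $S_\eps$ be the corresponding convolution in $x$. Put $K_i=[\nabla_i,S_\eps]$ for $i\ge0$, and $K_{ij}=[\nabla_i,K_j]$ for $i,j\ge1$. Then
\begin{equation}
\begin{split}
\nabla_iS_\eps v&=S_\eps\nabla_iv+K_iv,\\
\nabla_i\nabla_jS_\eps v&=S_\eps\nabla_i\nabla_jv+K_i\nabla_jv+K_j\nabla_iv+K_{ij}v.
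\end{split}\tag{2.6}
\end{equation}

\begin{lemma}\label{mol}
(a) If $v\in\Lambda^q$ and $0<q\le k$, then $|S_\eps v-v|+|K_iv|+|K_{ij}v|\le C\eps^q$.

(b) If $v$ is bounded and continuous, and $|S_\eps v-S_{2\eps}v|\le C\eps^q$ for small $\eps$, then $v\in\Lambda^{q'}$ for all $q'<q$.
\end{lemma}

\begin{proof}
(a) Consider operators $v\mapsto\int\chi(t,x,h)v(t,x+\eps h)\,dh$, where $\chi$ is supported in $|h|\le1$ and has all derivatives bounded uniformly in $\eps$. Commuting with $\Sigma_i\cdot D$ replaces $\chi$ by
\[
\Sigma_i\cdot D\chi+\operatorname{div}_h\big(\chi\,\eps^{-1}(\Sigma_i(t,x+\eps h)-\Sigma_i(t,x))\big),
\]
which is of the same kind. Thus $K_i$ and $K_{ij}$ belong to this class. On smooth functions $S_\eps-I$ is $O(\eps^k)$ together with its derivatives, and hence so are $K_i=[\nabla_i,S_\eps-I]$ and $K_{ij}$. Now split $v$ into its Taylor polynomial at $x$ and a remainder $O(\eps^q)$.

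(b) The $C^l$ norm of $S_\eps v-S_{2\eps}v$ is $O(\eps^{-l})$. By interpolation, its $\Lambda^{q'}$ norm is $O(\eps^{q(1-q'/l)-q'})$. For large $l$ this is summable over dyadic $\eps$.
\end{proof}

\section{Classical Verification Theorem for Forward-Backward Systems}

The proof rests on two lemmas. The first is a Liouville theorem on $\G_+$.

\begin{lemma}\label{liou}
Let $F:\R^{n\times n}\to\R$ be concave, with
\begin{equation}
\min_{A\in\mathcal A}A:M'\le F(M+M')-F(M)\le\max_{A\in\mathcal A}A:M'.\tag{3.1}
\end{equation}
Let $v\in C(\G_+)$ be concave in $\eta$ and a viscosity solution of
\begin{equation}
\hn_0v+F(\hn^2v)=0\quad\text{in }\{\tau>0\}.\tag{3.2}
\end{equation}
Suppose that $d_\rho(v(g\,\cdot))\le K\rho^2$ for all $g\in\G_+$ and $\rho>0$. Then $v\in\mathcal P$.
\end{lemma}

\begin{proof}
The comparison principle \cite[Theorem 8.2]{CIL} applies to (3.2) on bounded cylinders: a subsolution lies below a supersolution if it does so on the lateral and terminal boundary. Its structure condition holds because
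\[
\hn_i\hn_jv=D^2_{\xi,\eta}v\big((e_i,\xi\wedge e_i),(e_j,\xi\wedge e_j)\big)+(e_i\wedge e_j):D_\eta v,
\]
where the vectors are Lipschitz and the first order coefficients are constant.

\emph{Step 1: reduction to an oscillation estimate.} Fix a unit antisymmetric matrix $\eta_0$. Write $g+\theta\eta_0$ for translation in $\eta$, which preserves (3.2), and set
\[
w_\theta(g)=\frac{v(g+\theta\eta_0)-v(g)}\theta,\qquad\theta\ne0.
\]
We claim that $w_\theta(g)$ depends neither on $g$ nor on $\theta$. Suppose instead that two of its values differ by $\delta>0$.

For $\eps\in(0,1/2)$, to be chosen, let $\mathcal C_R=Q_R\cap\{\tau\le\eps R^2\}$. Let $\overline m_R$ and $\underline m_R$ be the supremum and infimum of $w_\theta(g)$ over all pairs $g,\ g+\theta\eta_0\in\mathcal C_R$, and put $o_R=\overline m_R-\underline m_R$. For large $R$ we have $\delta\le o_R\le C\log R$, the upper bound coming from Lemma \ref{tel} and concavity. It therefore suffices to find $N,\eps,c>0$ such that
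\begin{equation}
o_R\le(1-c)\,o_{NR}\quad\text{for all large }R,\tag{3.3}
\end{equation}
since (3.3) makes $o_{N^jR}$ grow exponentially in $j$. The hypotheses are invariant under $v\mapsto R^{-2}v\circ\delta_R$. So we may take $R=1$ and assume $o_N\ge\delta$.

\emph{Step 2: a bound on an open set.} Subtracting an element of $\mathcal P$ from $v$ changes $w_1$ by a constant. Subtract a best polynomial on $Q_3$ and apply Lemma \ref{tel} at the centers $0$ and $(0,0,\eta_0)$. This gives
\[
|w_1(h)-w_1(0)|\le C_1\|h\|\quad(h\in Q_1),\qquad C_1=C_1(n,K).
\]
Suppose first that $w_1(0)\le\frac12(\overline m_N+\underline m_N)$. By concavity, for every $\theta>0$,
\begin{equation}
w_\theta(h+\eta_0)\le w_1(h)\le\overline m_N-\tfrac14o_N
\quad\text{if }h\in Q_1,\ C_1\|h\|\le\delta/4.\tag{3.4}
\end{equation}

\emph{Step 3: a barrier.} In this step $C$ depends only on $n$ and $\lambda$. Let $g_0\in\mathcal C_1$ have time coordinate $\tau_0\le\eps$. Choose a smooth curve $(\tau,\bar\xi(\tau),\bar\eta(\tau))$, $\tau_0\le\tau\le2\eps$, from $g_0$ to $(2\eps,0,\eta_0)$, with
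\[
\dot{\bar\eta}=\bar\xi\wedge\dot{\bar\xi},\qquad|\dot{\bar\xi}|\le C/\eps.
\]
For instance, let $\bar\xi$ go straight to $0$ and then describe one circle of suitable signed area in each coordinate plane, stopping at the junctions. Put $\xi'=\xi-\bar\xi$ and $\eta'=\eta-\bar\eta-\bar\xi\wedge\xi$. Then
\[
\hn_i\xi'=e_i,\quad\hn_i\eta'=\xi'\wedge e_i,\quad
\hn_0\xi'=-\dot{\bar\xi},\quad\hn_0\eta'=\xi'\wedge\dot{\bar\xi}.
\]
Define
\[
\psi=2\eps+L(\tau-\tau_0)-|\xi'|^2-(\eps^2+|\eta'|^2)^{1/2}.
\]
Since $\xi'\wedge\xi'=0$, we have $\xi'\cdot\hn\psi=-2|\xi'|^2$. Direct differentiation now gives
\[
|\hn\psi|\ge2|\xi'|,\qquad|\hn^2\psi|\le C(1+|\xi'|^2/\eps),\qquad\hn_0\psi\ge L-C|\xi'|/\eps.
\]
Hence $\varphi=e^{\ell\psi}-1$ satisfies, for every $A\in\mathcal A$,
\begin{equation}
\hn_0\varphi+A:\hn^2\varphi\ge\ell e^{\ell\psi}\big(L-C+(4\lambda\ell-C\eps^{-2})|\xi'|^2\big)\ge0,\tag{3.5}
\end{equation}
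once we fix $L=C$ and $\ell=C/(4\lambda\eps^2)$.

Where $\varphi>0$ we have $|\xi'|^2+|\eta'|\le C\eps$. Choose a bounded cylinder over $[\tau_0,2\eps]$, with cross-section independent of $\eps$ and $g_0$, which contains this set away from its lateral boundary. Choose $N\ge2$, independent of $\eps$, so that the translates of the cylinder by $\theta\eta_0$, $|\theta|\le2$, lie in $\mathcal C_N$. On the terminal face, points with $\varphi>0$ have the form $h+\eta_0$ with $\|h\|\le C\sqrt\eps$. Fix $\eps$ so small that (3.4) applies to them.

Let $c_1=\frac14e^{-\ell(2+2L)\eps}$, so that $c_1\varphi\le\frac14$. For $0<\theta\le2$, the function
\[
v+\theta(\overline m_N-c_1o_N\varphi)
\]
is a supersolution of (3.2), by (3.1) and (3.5). It dominates the solution $v(\cdot+\theta\eta_0)$ on the lateral and terminal boundary. Since $\psi(g_0)=\eps$, comparison gives
\[
w_\theta(g_0)\le\overline m_N-c\,o_N,\qquad c=c_1(e^{\ell\eps}-1).
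\]
Thus $\overline m_1\le\overline m_N-c\,o_N$, and (3.3) follows.

If instead $w_1(0)>\frac12(\overline m_N+\underline m_N)$, use $w_\theta(h)\ge w_1(h)$ for $\theta<0$ in place of (3.4), and end the curve at $(2\eps,0,0)$. For $-2\le\theta<0$ the supersolution is $v+\theta(\underline m_N+c_1o_N\varphi)$. Comparison gives $\underline m_1\ge\underline m_N+c\,o_N$, and again (3.3). The claim is proved.

\emph{Step 4: conclusion.} As $\eta_0$ was arbitrary, $v=\bar v(\tau,\xi)+B:\eta$ with a constant antisymmetric matrix $B$. The function $\bar v$ is a viscosity solution of the concave, uniformly parabolic equation $\partial_\tau\bar v+F(D^2_\xi\bar v+B)=0$. It is $O(R^2\log R)$ on $Q_R$. Letting $R\to\infty$ in Theorem \ref{EK} shows that $\partial_\tau\bar v$ and $D_\xi^2\bar v$ are constant.
\end{proof}

For $\zeta$ in the strip and $0<r\le\min(1,\sqrt{T-t})$, put
\[
\omega(\zeta,r)=r^{-2}d_r(V\circ\T_\zeta).
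\]

\begin{lemma}\label{decay}
Under (H1) and (H2) there is $\alpha_1\in(0,1)$ such that $\omega(\zeta,r)\le Cr^{\alpha_1}$.
\end{lemma}

\begin{proof}
By Lemma \ref{basic}(b),(c) and (2.4), $\omega$ is bounded, and so are the coefficients of the best polynomials. By Lemma \ref{basic}(a), since $\Phi_1$ is Lipschitz,
\begin{equation}
\omega(\zeta,r)\le Cr^{-2}(T-t)^{3/2}.\tag{3.6}
\end{equation}
Let $\bar\omega(\rho)$ be the supremum of $\omega(\zeta,r)$ over all admissible pairs with $r\le\rho$. By iteration, it suffices to find an integer $j\ge3$ such that
\[
\bar\omega(\rho/j)\le\tfrac12\bar\omega(\rho)+\rho\qquad(0<\rho\le1).
\]
Suppose there is none. Then there are $\rho_j\le1$, $r_j\le\rho_j/j$ and $\zeta_j=(t_j,x_j)$ with
\[
\mu_j:=\omega(\zeta_j,r_j)>\tfrac12\bar\omega(\rho_j)+\rho_j.
\]
In particular $r_j/\mu_j\le1/j$, and (3.6) gives $(T-t_j)/r_j^2\to\infty$.

\emph{Step 1: compactness.} Let $P_j$ be a best polynomial for $V\circ\T_{\zeta_j}$ on $Q_{r_j}$, with coefficients $p_j,c_{0j},M_j$. Set
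\[
v_j=\frac{(V\circ\T_{\zeta_j}-P_j)\circ\delta_{r_j}}{\mu_jr_j^2}.
\]
Then $\sup_{Q_1}|v_j|=d_1(v_j)=1$. Fix $R$. By (2.5), the Lipschitz continuity of $V$, and $\bar\omega(\rho_j)\le2\mu_j$, we have for large $j$
\[
d_\rho(v_j(g\,\cdot))\le2\rho^2+C_R/j\qquad(g\in Q_R,\ \rho\le R).
\]
Apply Lemma \ref{tel} with $\rho_0=(C_R/j)^{1/2}$. It shows first that the $v_j$ are locally bounded, and then that they are equicontinuous up to errors tending to zero. A subsequence converges locally uniformly to some $v\in C(\G_+)$ with
\begin{equation}
d_1(v)=1,\qquad d_\rho(v(g\,\cdot))\le2\rho^2.\tag{3.7}
\end{equation}
The Taylor map is affine in $\eta$ and $V$ is semiconcave, so $D^2_\eta v_j\le Cr_j^2/\mu_j\to0$. Thus $v$ is concave in $\eta$.

\emph{Step 2: lifting the equation.} On functions of $(\zeta,g)$ put $\tn_i=\nabla_i+\hn_i$, $0\le i\le n$. If $\Psi$ is smooth and $V(\zeta)-\Psi(\zeta,g)$ has a local maximum at $(\zeta',g')$, then at this point
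\begin{equation}
\tn_0\Psi+H_0(\zeta',V,\tn\Psi,\tn^2\Psi)\ge0.\tag{3.8}
\end{equation}
Indeed, after adding an arbitrarily small multiple of $|g-g'|^2$ we may assume $D_g^2\Psi>0$. The local minimum $\psi(\zeta)=\min_g\Psi(\zeta,g)$ is then smooth, and $V-\psi$ has a local maximum at $\zeta'$. The function $\Psi-\psi$ has a local minimum at $(\zeta',g')$. So its first derivatives vanish there, and $\tn^2(\Psi-\psi)$ is symmetric and nonnegative. Now (3.8) follows from the viscosity inequality for $\psi$. The reverse inequality holds at local minima in the same way.

\emph{Step 3: the limit equation.} The functions
\[
F_j(M)=\mu_j^{-1}\big[c_{0j}+H_0(\zeta_j,V(\zeta_j),p_j,M_j+\mu_jM)\big]
\]
are concave and satisfy (3.1). Let $\varphi$ be smooth, and let $v-\varphi$ have a strict maximum over a compact ball $B\subset\{\tau>0\}$ at its center $g_*$. Write $r=r_j$ and $w(\zeta,g)=\zeta-\T_{\zeta_j}(g)$, and put
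\[
\Psi(\zeta,g)=P_j(g)+\mu_jr^2\varphi(\delta_{1/r}g)+r^{-3}|w|^2.
\]
Maximize $V-\Psi$ over $\zeta$ in the strip and $g\in\delta_rB$. Since $V$ is Lipschitz, the maximum in $\zeta$ is attained where $|w|\le Cr^3$, and it equals $\mu_jr^2(v_j-\varphi)(\delta_{1/r}g)+O(r^3)$. As $r/\mu_j\to0$, the maximum points $(\zeta',g')$ satisfy $\delta_{1/r}g'\to g_*$. They are interior for large $j$.

At these points $|\zeta'-\zeta_j|\le Cr$, and the formula for $\T$ gives
\[
\tn w=O(r^2),\qquad\tn^2w=O(r),\qquad\tn_0w=O(r).
\]
Hence the term $r^{-3}|w|^2$ contributes $O(r)$ to each derivative in (3.8). It follows that
\[
\tn\Psi=p_j+O(r),\quad\tn^2\Psi=M_j+\mu_j\hn^2\varphi+O(r),\quad\tn_0\Psi=c_{0j}+\mu_j\hn_0\varphi+O(r).
\]
The function $H_0$ is Lipschitz when $(y,p,M)$ is bounded. Dividing (3.8) by $\mu_j$, we obtain
\[
\hn_0\varphi(g_*)+F_j(\hn^2\varphi(g_*))\ge-o(1).
\]
The opposite inequality holds at strict minima. Test functions of both kinds exist, so $F_j(0)$ is bounded. Along a subsequence $F_j\to F$ locally uniformly, and $v$ solves (3.2). Lemma \ref{liou} gives $v\in\mathcal P$, contradicting (3.7).
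\end{proof}

We can now prove the main result.

\begin{theorem}[Regularity]\label{main}
Assume (H1) and (H2). Then $\nabla_0V$, $\nabla V$ and $\nabla^2V$ exist at every point with $t<T$. They extend to bounded functions on $[s_0,T]\times\R^d$ which are uniformly H\"older continuous in $(t,x)$, with some exponent $\alpha\in(0,1)$. Equation (1.3) holds at every point.
\end{theorem}

\begin{proof}
By Lemma \ref{decay} and (2.4), the best polynomials at $\zeta$ converge, as $r\to0$, to some $P_\zeta$ with bounded coefficients $V(\zeta),p(\zeta),c_0(\zeta),M(\zeta)$. Moreover
\begin{equation}
\sup_{Q_r}|V\circ\T_\zeta-P_\zeta|\le Cr^{2+\alpha_1},\qquad r\le\min(1,\sqrt{T-t}).\tag{3.9}
\end{equation}
Let $|\zeta-\zeta'|=r^3$ be small. If $r^2\le T-\max(t,t')$, then $|V\circ\T_\zeta-V\circ\T_{\zeta'}|\le Cr^3$ on $Q_r$. By (3.9) and (2.4), the coefficients at $\zeta$ and $\zeta'$ differ by $O(r^{\alpha_1})$. Otherwise $T-t$ and $T-t'$ are at most $2r^2$. Then Lemma \ref{basic}(a) and (3.9), used at radius $\sqrt{T-t}$, give
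\[
(p,c_0,M)(\zeta)=(\nabla\Phi,\ \nabla_0\Phi-\Phi_1,\ \nabla^2\Phi)(\zeta)+O(r^{\alpha_1}),
\]
and likewise at $\zeta'$. So the coefficients are H\"older continuous with exponent $\alpha=\alpha_1/3$.

For $i\ge1$, let $\zeta_\theta$ be the integral curve of $\nabla_i$ from $\zeta$, and let $g_\theta=(0,\theta e_i,0)$. Then $\zeta_\theta=\T_\zeta(g_\theta)+O(|\theta|^3)$, so (3.9) gives $\nabla_iV=p_i$. By (2.5) and (3.9),
\[
|P_{\zeta_\theta}(h)-P_\zeta(g_\theta h)|\le C|\theta|^{2+\alpha_1}\qquad(h\in Q_{|\theta|}).
\]
Comparing the coefficients of degree one yields
\[
p_j(\zeta_\theta)=p_j(\zeta)+\theta M_{ij}(\zeta)+O(|\theta|^{1+\alpha_1}).
\]
Thus $\nabla^2V=M$. The integral curve of $\nabla_0$ is $\T_\zeta(\theta,0,0)+O(\theta^2)$, so the right derivative of $V$ along it is $c_0$. Since $c_0$ is continuous, $\nabla_0V=c_0$.

By (2.6) and Lemma \ref{mol}(a), the functions $V_\eps=S_\eps V$ belong to $C^{1,2}$ and
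\begin{equation}
(V_\eps,\nabla_0V_\eps,\nabla V_\eps,\nabla^2V_\eps)\to(V,\nabla_0V,\nabla V,\nabla^2V)\quad\text{uniformly}.\tag{3.10}
\end{equation}
For an interior point $\zeta_0$, the functions $V-V_\eps\mp|\zeta-\zeta_0|^4$ have local maxima, respectively minima, at points tending to $\zeta_0$. The viscosity inequalities and (3.10) give (1.3) at $\zeta_0$. Continuity extends it to the closed strip.
\end{proof}

The function
\[
\mathcal E(\zeta,u)=H[V](\zeta,u)-H_0[V](\zeta)
\]
is therefore defined everywhere. It is bounded, continuous and nonnegative.

\begin{theorem}[Verification]\label{ver}
Assume (H1) and (H2). For every $(s,x)\in[0,T)\times\R^d$, a control $u\in\mathcal U_{ad}(s,T)$ is optimal if and only if
\begin{equation}
H[V](t,X_t,u_t)=\min_{u'\in U}H[V](t,X_t,u'),\qquad dt\otimes dP\text{-a.e.}\tag{3.11}
\end{equation}
In that case $Y_t=V(t,X_t)$ and $Z_t=\gamma^*(t,X_t,u_t)\nabla V(t,X_t)$.
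\end{theorem}

\begin{proof}
Apply It\^o's formula to $V_\eps$ and use (3.10). For every control,
\[
dV(t,X_t)=(\nabla_0V+A:\nabla^2V+\beta\cdot\nabla V)\,dt+\gamma^*\nabla V\cdot dW_t.
\]
Then (2.1) and (1.3) give
\begin{equation}
J(s,x;u)-V(s,x)=\E\int_s^T\Gamma_t\,\mathcal E(t,X_t,u_t)\,dt.\tag{3.12}
\end{equation}
Since $\Gamma>0$ and $\mathcal E\ge0$, the equivalence follows. Under (3.11), the pair $(V,\gamma^*\nabla V)$ along the trajectory solves the BSDE, whose solution is unique.
\end{proof}

\begin{remark}
\rm Neither part of (H2) can simply be dropped. Take $d=n=1$, $U=[-1,1]$, $b=u$, $\sigma=f=0$ and $\Phi=\cos$. For $0<T-t<\pi$ and small $|x|$ we have $V=\cos(|x|+T-t)$, which at $x=0$ has no derivative along the controlled drift. With $\Sigma_1=1$ and $\gamma=0$, only the invertibility of $\gamma$ fails. With $\Sigma_1=0$ and $\gamma=1$, only the form of $b$ fails. Note also that Theorem \ref{main} concerns the terminal value problem. It is not an interior estimate for arbitrary local viscosity solutions.
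\end{remark}

\section{Optimal Feedback Controls}

A H\"older continuous feedback need not give a well-posed closed loop. We now improve the regularity under a strong Legendre condition.

\begin{enumerate}
\item[(H3)] $U$ is convex, and $D_u^2H[V](\zeta,u)\ge\kappa I$ on $[0,T]\times\R^d\times U$ for some $\kappa>0$.
\end{enumerate}

No convexity in the state is required, and (H3) can often be read off the data. It holds if $A$ and $\beta$ are affine in $u$, $f$ is uniformly convex in $u$, and either $f$ is independent of $z$ or $\gamma$ is independent of $u$. It also holds if $A$ is affine in $u$ and $f=f_0+L|u|^2$ with $L$ large, because the Lipschitz constant of $V$ in $x$ does not depend on $L$.

\begin{definition}
Under (H3), $\mathbf u^\star(t,x)$ is the unique minimizer of $H[V](t,x,\cdot)$ on $U$. The closed-loop equation is
\begin{equation}
dX_t=b(t,X_t,\mathbf u^\star(t,X_t))\,dt+\sigma(t,X_t,\mathbf u^\star(t,X_t))\,dW_t,\quad X_s=x.\tag{4.1}
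\end{equation}
\end{definition}

Write $\mathbf v=(V,\nabla V,\nabla^2V)$. By uniform continuity, after decreasing $\kappa$, (H3) persists on a strip with $s_0<0$, and on balls of a fixed radius about the points $(\zeta,\mathbf v(\zeta))$. On these balls the minimizer of $H$ is Lipschitz, so $H_0$ is uniformly $C^{1,1}$. In particular
\begin{equation}
|\mathbf u^\star(\zeta)-\mathbf u^\star(\zeta')|\le C\big(|\zeta-\zeta'|+|\mathbf v(\zeta)-\mathbf v(\zeta')|\big).\tag{4.2}
\end{equation}
The matrix $A^\star(\zeta)=\partial_MH_0(\zeta,\mathbf v(\zeta))=A(\zeta,\mathbf u^\star(\zeta))$ lies in $\mathcal A$ and is $\alpha$-H\"older continuous.

We shall need Taylor maps of higher order. Give the letter $0$ weight two and the letters $1,\dots,n$ weight one. Truncate the tensor algebra on these letters at weight $N$, and let $\G_N$ be the exponential of the Lie algebra which they generate. Its elements have coordinates $g_I$ indexed by words of weight $|I|\le N$. It carries dilations $\delta_r$, the norm $\|g\|=\max_{I\ne\emptyset}|g_I|^{1/|I|}$, and left invariant fields given by $\hn_ig=g\otimes e_i$. Put
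\[
\T^N_\zeta(g)=\sum_{|I|\le N}g_I\,(\nabla_I\mathrm{id})(\zeta),\qquad\nabla_{i_1\cdots i_l}=\nabla_{i_1}\cdots\nabla_{i_l}.
\]
Replacing $e_i$ by $\nabla_i$ in $\log g$ gives a vector field. Taylor's formula along its flow, applied to the identity and to a smooth function $\varphi$, shows that
\[
\varphi(\T^N_\zeta(g))=\sum_{|I|\le N}g_I\nabla_I\varphi(\zeta)+O(\|g\|^{N+1}).
\]
Use this with $\varphi=\nabla_I\mathrm{id}$, $|I|\le2$, to get $\hn_I\T^N_\zeta=(\nabla_I\mathrm{id})\circ\T^N_\zeta+O(\|g\|^{N-1})$. There is no error in the time component. By the chain rule, for $|I|\le2$ and $\|g\|\le1$,
\begin{equation}
|\hn_I(w\circ\T^N_\zeta)-(\nabla_Iw)\circ\T^N_\zeta|\le C\|g\|^{N-1}\sup_t\|w(t,\cdot)\|_{C^2}.\tag{4.3}
\end{equation}

For constant $A\in\mathcal A$, the operator $\hn_0+A:\hn^2$ is a sum of squares plus a drift, and it satisfies H\"ormander's condition on $\G_N$. By \cite{Fol} and \cite[Theorem 18]{RS}, for $1<\ell<\infty$ and smooth $h$ supported in the unit ball,
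\begin{equation}
\|\hn^2h\|_{L^\ell}\le C\big(\|\hn_0h+A:\hn^2h\|_{L^\ell}+\|h\|_{L^\ell}\big).\tag{4.4}
\end{equation}
This estimate is stable under small changes of $A$, so $C$ can be taken uniform on $\mathcal A$.

\begin{lemma}\label{boot}
Assume (H1)--(H3). Suppose that $H_0$ is uniformly $C^{k-1,1}$ on balls of fixed radius about the points $(\zeta,\mathbf v(\zeta))$, where $k\ge2$. If $V\in\Lambda^{\bar q}$ with $1\le\bar q\le k$, then $\mathbf v\in\Lambda^q$ for every $q<\bar q$, on every strip $[s_1,T]\times\R^d$ with $s_1>s_0$.
\end{lemma}

\begin{proof}
Suppose that $\mathbf v\in\Lambda^q$ with $\alpha\le q<\bar q$, and put $\nu=\frac15\min(\bar q-q,q,1)$. We show that $\mathbf v\in\Lambda^{q+\nu\alpha/3}$ on any smaller strip. Starting from Theorem \ref{main}, finitely many such steps prove the lemma.

\emph{Step 1: a linear equation.} Let $\Delta_\eps=S_\eps-S_{2\eps}$ and $w=\Delta_\eps V$. By (2.6) and Lemma \ref{mol}, $|w|\le C\eps^{\bar q}$ and $|\nabla^2w|\le C\eps^q$. Landau's inequality along the integral curves of each $\nabla_i$, $i\ge1$, gives $|\nabla w|\le C\eps^{(q+\bar q)/2}$. Using (2.6) and Lemma \ref{mol} again, we get $\nabla V\in\Lambda^{q+2\nu}$, and then
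\begin{equation}
|\nabla_0w-\Delta_\eps\nabla_0V|+|\nabla^2w-\Delta_\eps\nabla^2V|\le C\eps^{q+2\nu}.\tag{4.5}
\end{equation}
Fix $\zeta=(t,x)$. On $B_{2\eps}(x)$ write $\mathbf v(t,\cdot)=\mathbf p+\mathbf r$, where $\mathbf p$ is the Taylor polynomial at $x$ and $\mathbf r=O(\eps^q)$. Then
\[
H_0(t,\cdot,\mathbf v)=H_0(t,\cdot,\mathbf p)+\partial_{\mathbf v}H_0(\zeta,\mathbf v(\zeta))\,\mathbf r+O(\eps^{q+\min(q,1)}).
\]
The operator $\Delta_\eps$ sends the first term on the right to $O(\eps^k)$, and $\Delta_\eps\mathbf r=\Delta_\eps\mathbf v$. Applying $\Delta_\eps$ to (1.3) and using (4.5), we obtain
\begin{equation}
|\nabla_0w+A^\star:\nabla^2w|\le C\eps^{q+2\nu}.\tag{4.6}
\end{equation}

\emph{Step 2: transfer to $\G_N$.} For $t>T$ set $w=\Delta_\eps\Phi$, which is $O(\eps^k)$ in $C^2$. Fix $\zeta_0$ in the smaller strip, and let $r=\eps^\nu$ and $A_0=A^\star(\zeta_0)$. Within distance $Cr$ of $\zeta_0$, (4.6) and the H\"older continuity of $A^\star$ give
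\[
|\nabla_0w+A_0:\nabla^2w|\le C\eps^{q+\nu\alpha}.
\]
Choose $N$ with $\nu(N-1)\ge k+2$, and put $\widetilde w=r^{-2}w\circ\T^N_{\zeta_0}\circ\delta_r$ on the unit ball of $\G_N$. The errors in (4.3) are $O(\eps^{k+1})$, since $\|w(t,\cdot)\|_{C^2}\le C/\eps$. Therefore
\[
|\widetilde w|+|\hn\widetilde w|+|\hn_0\widetilde w+A_0:\hn^2\widetilde w|\le C\eps^{q+\nu\alpha}.
\]
Apply (4.4) to $\widetilde w$ times a cutoff. This is justified by mollifying $w$ in $t$, since $w$ and its spatial derivatives are Lipschitz in $t$. We find that
\[
h=(\nabla^2w)\circ\T^N_{\zeta_0}\circ\delta_r
\]
has $L^\ell$ norm $O(\eps^{q+\nu\alpha})$ on a fixed neighborhood of the identity.

In exponential coordinates $h$ is Lipschitz with constant $C\eps^{-2}$. Averaging over a Euclidean ball of radius $\eps^{k+2}$ gives
\[
|\nabla^2w(\zeta_0)|\le C\eps^{q+\nu\alpha-(k+2)\dim\G_N/\ell}+C\eps^k.
\]
For large $\ell$ the right side is $O(\eps^{q+\nu\alpha/2})$, uniformly in $\zeta_0$. Now (4.5) and Lemma \ref{mol}(b) give $\nabla^2V\in\Lambda^{q+\nu\alpha/3}$.
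\end{proof}

\begin{theorem}\label{fb}
Assume (H1)--(H3).

(i) The functions $DV$, $\nabla^2V$ and $\mathbf u^\star$ are Lipschitz in $x$, uniformly in $t\in[0,T]$.

(ii) For every $(s,x)\in[0,T)\times\R^d$, equation (4.1) has a pathwise unique strong solution $X^\star$. The process $u^\star_t=\mathbf u^\star(t,X_t^\star)$ is the unique optimal control, up to $dt\otimes dP$-null sets.

(iii) If $\mathbf u^\star$ maps $[0,T]\times\R^d$ into a compact subset of the interior of $U$, then $V$ and $\mathbf u^\star$ are $C^\infty$ on $[0,T]\times\R^d$.
\end{theorem}

\begin{proof}
(i) We first show that, for $\frac12<q\le1$,
\begin{equation}
\mathbf v\in\Lambda^q\quad\Longrightarrow\quad V\in\Lambda^{2q}.\tag{4.7}
\end{equation}
Let $u'=\mathbf u^\star(t,x')$. By (H3), $\kappa|u-u'|^2\le2\mathcal E(t,x',u)$. Since $D_uH[V]$ is $q$-H\"older in $x$,
\[
\mathcal E(t,x',u)=H[V](t,x',u)-H[V](t,x',u')\le\mathcal E(t,x,u)+C|x-x'|^q|u-u'|.
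\]
Consequently
\begin{equation}
\mathcal E(t,x',u)\le2\mathcal E(t,x,u)+C|x-x'|^{2q}.\tag{4.8}
\end{equation}
Let $u^j$ be a minimizing sequence from $(s,x)$, with states $X^j$. By (3.12) and the moment bounds on $\Gamma^{-1}$, the bounded processes $\mathcal E(t,X_t^j,u_t^j)$ tend to zero in measure. Use the same controls from $x\pm h$. The states change by $O(|h|)$ in every $L^\ell$, so (3.12) and (4.8) give
\[
\limsup_j\big[J(s,x\pm h;u^j)-V(s,x\pm h)\big]\le C|h|^{2q}.
\]
Together with (2.2) and semiconcavity, this yields
\[
|V(s,x+h)+V(s,x-h)-2V(s,x)|\le C|h|^{2q}\qquad(|h|\le1).
\]
This is the characterization of $\Lambda^{2q}$ by second differences, and (4.7) follows.

Now $V\in\Lambda^1$, so Lemma \ref{boot} with $k=2$ gives $\mathbf v\in\Lambda^{3/4}$. By (4.7), $V\in\Lambda^{3/2}$. A second application of the lemma gives $\mathbf v\in\Lambda^1$, and (4.7) gives $V\in\Lambda^2$. All the strips can be chosen to contain $[0,T]\times\R^d$. The assertion about $\mathbf u^\star$ follows from (4.2).

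(ii) The coefficients of (4.1) are bounded, continuous and Lipschitz in $x$. So (4.1) has a pathwise unique strong solution. By Theorem \ref{ver}, $u^\star$ is optimal. By the same theorem, every optimal control satisfies $u_t=\mathbf u^\star(t,X_t)$ almost everywhere, so its state solves (4.1).

(iii) By the implicit function theorem, the minimizer of $H$ and the function $H_0$ have bounded derivatives of all orders on balls of fixed radius about the points $(\zeta,\mathbf v(\zeta))$. This remains true on a strip with $s_0<0$. Thus Lemma \ref{boot} applies for every $k$.

Keep $u^\star$ fixed as an open-loop control. Then $J(s,\cdot\,;u^\star)-V(s,\cdot)$ has a minimum at $x$. Differentiating (1.1) in the initial state \cite{EPQ} gives
\begin{equation}
DV(s,x)=\E\Big[\Gamma_T\,\Xi_T^*D\Phi(X_T^\star)+\int_s^T\Gamma_t\,\Xi_t^*f_x\,dt\Big],\tag{4.9}
\end{equation}
where $\Xi_s=I$, $\Gamma_s=1$ and
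\[
d\Xi=b_x\Xi\,dt+\sum_j\partial_x\sigma_j\,\Xi\,dW^j,\qquad d\Gamma=\Gamma(f_y\,dt+f_z\cdot dW).
\]
Here $\sigma_j$ is the $j$th column of $\sigma$, and all partial derivatives are taken along the optimal solution.

Suppose $\mathbf v\in\Lambda^q$ with $q>1$ not an integer. By Theorem \ref{ver}, the coefficients above and those of (4.1) are $\Lambda^q$ functions of $(t,X^\star_t)$. Solutions of such equations are of class $\Lambda^{q'}$ in the initial point, with values in every $L^\ell(\Omega)$, for each $q'<q$ \cite[Section 4.6]{Kun}. Hence (4.9) gives $V\in\Lambda^{q'+1}$. Lemma \ref{boot} then gives $\mathbf v\in\Lambda^{q''}$ for all $q''<q+1$.

The proof of (i) and Lemma \ref{boot} allow us to start with $q=3/2$. Iterating on strips which all contain $[0,T]\times\R^d$, we find that every spatial derivative of $V$ is bounded. These derivatives are continuous in $t$ by interpolation. The identity $\partial_tV=-\Sigma_0\cdot DV-H_0[V]$ then gives smoothness in $t$, and the smoothness of $\mathbf u^\star$ follows.
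\end{proof}

\begin{remark}
\rm Identity (3.12) remains valid in a larger filtration for which $W$ is a Brownian motion, if an orthogonal martingale is added to the BSDE as in \cite[Section 4]{Zhang} and the cost is $\E Y_s$. So under (H1) and (H2) alone, every weak solution of the closed loop of a Borel minimizer of $H[V]$ is optimal, and its orthogonal martingale vanishes. Under (H3), the uniqueness in Theorem \ref{fb}(ii) holds among such weak controls as well.
\end{remark}

\end{document}
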